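# A Short Proof of the Excess Risk Bounds for Crammer–Singer Losses in Multi-Class Classification with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

The Crammer–Singer (CS) loss is not calibrated for multi-class classification, but it becomes calibrated when it is trained together with a suitable rejector. Anonymous (2026) quantify this fact by excess risk bounds for three predictor-rejector losses. Their proofs compute the minimum of each surrogate and estimate the distance to it in eleven cases. We derive all three bounds from one short argument that never minimizes over the rejector. Every suboptimal decision, including the prediction of a wrong label, reduces to a sign error of the rejector in a binary problem, and a tangent line at zero bounds the cost of that error. The constants are explicit and independent of the number of classes. The argument also recovers the known calibration conditions and gives excess risk bounds for further losses, including the logistic ones.

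## 1 Introduction

The CS loss (Crammer & Singer, 2001) applies a binary surrogate to the multi-class margin. Its minimizers identify the most probable label when that label has probability above $1/2$, and can fail otherwise (Zhang, 2004). This failure is harmless if the learner may abstain at a cost below $1/2$, because such inputs should be rejected anyway. Ramaswamy et al. (2018) make this precise for the hinge loss by thresholding the margin.

Anonymous (2026) treat the predictor-rejector framework, in which a separate function decides when to abstain. They introduce the multiplicative CS (MCS) and additive CS (ACS) losses and determine when these are calibrated. The results they identify as their main contribution are the excess risk bounds in their Theorems 6.1 and 6.3. The two proofs have five and six cases, respectively, and rest on twelve lemmas. Much of the work goes into estimating closed forms of the minimum over the rejector, which contain fractional powers and logarithms. Appendix A discusses other related results.

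In this paper, we avoid that minimum. We compare a rejector value of the wrong sign with a small value of the right sign, which requires only a first-order expansion at zero. This has three consequences:

- A single reduction, valid for every MCS and ACS loss, handles wrong labels, wrong acceptances and wrong rejections together (Proposition 5.2).
- Both main theorems of Anonymous (2026) follow in full from one formula (Theorem 6.1). The entire proof consists of Appendices B and D.1 and uses no result of that paper.
- The same reduction gives their three calibration theorems, as well as excess risk bounds for losses that they show only to be calibrated (Theorem 7.1).

## 2 Problem Setup

Let $p(\boldsymbol x,y)$ be a distribution on $\mathcal X\times\{1,\dots,K\}$ with $K\geqslant2$. Fix an abstention cost $0<c<1/2$ and write $\theta=1-c$. A learner chooses a measurable predictor $\boldsymbol g:\mathcal X\to\mathbb R^K$ and a measurable rejector $r:\mathcal X\to\mathbb R$. With $\tilde y=\arg\max_y g_y(\boldsymbol x)$ under a fixed tie-breaking rule, the target loss is

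$$L_{0\text{-}1\text{-}c}(r,\boldsymbol g;\boldsymbol x,y)=\mathbb I_{\tilde y\neq y}\,\mathbb I_{r(\boldsymbol x)>0}+c\,\mathbb I_{r(\boldsymbol x)\leqslant0}.$$

We write $R_{0\text{-}1\text{-}c}(r,\boldsymbol g)$ for its expectation and $R(r,\boldsymbol g)$ for the expectation of a continuous surrogate $L\geqslant0$. Their infima over measurable pairs are $R^*_{0\text{-}1\text{-}c}$ and $R^*$.

## 3 Calibration and Excess Risk Bound

At a fixed input, $r$ is a number and $\boldsymbol g$ is a vector. Put $\eta_y=p(y\mid\boldsymbol x)$ and $\eta^*=\max_y\eta_y$. The pointwise surrogate risk and its excess are

$$W(r,\boldsymbol g;\boldsymbol\eta)=\sum_y\eta_yL(r,\boldsymbol g;y),\qquad S=W(r,\boldsymbol g;\boldsymbol\eta)-\inf_{r',\boldsymbol g'}W(r',\boldsymbol g';\boldsymbol\eta).$$

Under the target loss, predicting costs $1-\eta_{\tilde y}$ and abstaining costs $1-\theta$. The pointwise target excess is therefore

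$$T=\begin{cases}\max\{\eta^*,\theta\}-\eta_{\tilde y}&\text{if }r>0,\\ \max\{\eta^*,\theta\}-\theta&\text{if }r\leqslant0,\end{cases}\tag{1}$$

which lies in $[0,1]$. As usual (Steinwart, 2007),

$$R(r,\boldsymbol g)-R^*=\mathbb E[S],\qquad R_{0\text{-}1\text{-}c}(r,\boldsymbol g)-R^*_{0\text{-}1\text{-}c}=\mathbb E[T].\tag{2}$$

Indeed, each pointwise infimum can be taken over an enumeration of $\mathbb Q^{K+1}$, and choosing the first $\varepsilon$-optimal point at each input defines a measurable pair.

An *excess risk bound* with rate $\Gamma$ states that $\mathbb E[T]\leqslant\Gamma(\mathbb E[S])$ for all pairs and all distributions. The surrogate is *rejection-calibrated* if, whenever $\eta^*\neq\theta$, every minimizer $(r^\dagger,\boldsymbol g^\dagger)$ of $W(\cdot,\cdot;\boldsymbol\eta)$ satisfies $\operatorname{sign}(r^\dagger)=\operatorname{sign}(\eta^*-\theta)$.

## 4 Multiplicative and Additive Crammer–Singer Losses

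The losses of Anonymous (2026) have the form

$$L(r,\boldsymbol g;y)=\Phi\Big(g_y-\max_{y'\neq y}g_{y'},\,r\Big),$$

where the first argument is the *margin* of $y$, and $\Phi$ is one of

$$\Phi_{\mathrm{MCS}}(\Delta,r)=\phi(\Delta)\psi_1(r)+\psi_2(r),\qquad \Phi_{\mathrm{ACS}}(\Delta,r)=\phi(\Delta-r)+\psi(r).$$

All four component functions are non-negative and convex on $\mathbb R$. The function $\psi_1$ is non-decreasing and the others are non-increasing. The functions $\psi_1,\psi_2,\psi$ are differentiable at zero, and the MCS loss has $\phi'(0)<0<\psi_1'(0)$. In both families, $\Phi$ is convex and non-increasing in $\Delta$.

Table 1 lists the losses in their main theorems, with $x_+=\max\{x,0\}$. Loss (I) is the subject of their Theorem 6.1, and losses (II) and (III) are the subject of their Theorem 6.3. The value of $\alpha$ is the one prescribed by their calibration conditions.

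Table 1: The three losses, with the constant $M$ used in Theorem 6.1.

| Loss | $\Phi(\Delta,r)$ | $\alpha$ | $M$ |
|---|---|---|---|
| (I) MCS | $e^{-\Delta}e^r+ce^{-\alpha r}$ | $2\sqrt{(1-c)/c}$ | $5$ |
| (II) ACS | $(1-\Delta+r)_++ce^{-\alpha r}$ | $2$ | $2$ |
| (III) ACS | $(1-\Delta+r)_++c(1-\alpha r)_+$ | $2$ | $0$ |

## 5 Reduction to a Binary Problem

In this section, $\Phi\geqslant0$ is only assumed to be convex and non-increasing in $\Delta$. For $q\in[0,1]$, define

$$F_q(\Delta,r)=q\,\Phi(\Delta,r)+(1-q)\,\Phi(-\Delta,r),\qquad h_q(r)=\inf_{\Delta\geqslant0}F_q(\Delta,r).$$

We start with the known relation between $W$ and these binary risks.

**Proposition 5.1** (cf. Anonymous, 2026, Proposition 5.2 and Lemma C.18). *For all $r,\boldsymbol g,\boldsymbol\eta$,*

$$W(r,\boldsymbol g;\boldsymbol\eta)\geqslant h_{\eta_{\tilde y}}(r)\geqslant h_{\eta^*}(r)=\inf_{\boldsymbol g'}W(r,\boldsymbol g';\boldsymbol\eta).$$

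*Moreover, $h_q=h_{1/2}$ for all $q\leqslant1/2$.*

Appendix B.1 contains a proof. The next proposition replaces the case analysis over the different kinds of error.

**Proposition 5.2.** *If $T>0$, then there is $q\in[1/2,1]$ such that*

$$(\theta-q)\,r\geqslant0,\qquad|\theta-q|\geqslant\big(\theta-\tfrac12\big)T,\qquad S\geqslant h_q(r)-\inf_sh_q(s).$$

The proof is in Appendix B.2. In the binary problem with confidence $q$, the optimal rejector has the sign of $q-\theta$, so the first inequality says that $r$ is zero or has the wrong sign. Wrong labels need no separate treatment. A wrong label has probability at most $1/2$, so accepting it is already a rejector error of size at least $\theta-1/2$.

## 6 Excess Risk Bounds

We now state the main result.

**Theorem 6.1.** *For each loss in Table 1, every pair $(r,\boldsymbol g)$ and every distribution $p(\boldsymbol x,y)$,*

$$R_{0\text{-}1\text{-}c}(r,\boldsymbol g)-R^*_{0\text{-}1\text{-}c}\leqslant\Gamma\big(R(r,\boldsymbol g)-R^*\big),\qquad\Gamma(t)=\frac{\alpha t+2\sqrt{Mt}}{1-\alpha c}.$$

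*In particular, $\Gamma(t)=O(\max\{t,\sqrt t\})$ for (I) and (II), and $\Gamma(t)=2t/(1-2c)=O(t)$ for (III). The constants depend only on $c$.*

The proof is in Appendix D.1. For the $q$ of Proposition 5.2, the slope of $h_q$ at zero has magnitude at least $(1-\alpha c)T$, and $r$ lies on the uphill side. Comparing $r$ with a downhill step of length $\sigma\leqslant1/\alpha$ from zero gives

$$S\geqslant(1-\alpha c)\,\sigma T-M\sigma^2.$$

It remains to take expectations and choose $\sigma$.

**Remark 6.2.** Theorem 6.1 contains Theorems 6.1 and 6.3 of Anonymous (2026), with the same hypotheses and rates and the same independence of $K$. We have not optimized the constants. For (III), ours exceeds the one in their appendix by a factor of less than four.

## 7 Calibration Conditions and Bounds for General Losses

This section is not needed for Theorem 6.1. It applies the same reduction to the three families whose calibration is studied by Anonymous (2026). For $q\in[1/2,1]$, let $H_q=\inf_{\Delta\geqslant0}\{q\phi(\Delta)+(1-q)\phi(-\Delta)\}$ and

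$$m_q=\begin{cases}H_q\psi_1'(0)+\psi_2'(0)&\text{for the MCS loss},\\ 2(1-q)+\psi'(0)&\text{for the ACS loss with }\phi(x)=(1-x)_+,\\ 2q(1-q)+\psi'(0)&\text{for the ACS loss with }\phi(x)=\log(1+e^{-x}).\end{cases}\tag{3}$$

**Theorem 7.1.** *Consider a loss in Equation (3) whose last term, $\psi_2$ or $\psi$, is not constant.*

1. *The loss is rejection-calibrated if and only if $m_{1-c}=0$.*
2. *Suppose that $m_{1-c}=0$ and that $\psi_1,\psi_2$ (respectively $\psi$) are twice continuously differentiable near zero. Then an excess risk bound holds with $\Gamma(t)=O(\max\{t,\sqrt t\})$. In the first two families, it holds with $\Gamma(t)=O(t)$ if these functions are affine near zero. The constants do not depend on $K$ or on the distribution.*

The proof is in Appendix D.2. Part 1 gives Theorems 5.3–5.5 of Anonymous (2026), without the second derivative of $\psi$ required in their logistic case. Non-constancy serves only to ensure that minimizers exist, which that paper presupposes. Without it, the definition of calibration can hold vacuously.

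Part 2 covers the hinge MCS, logistic MCS and logistic ACS losses, for which that paper gives no excess risk bound. It also shows that a calibrated MCS loss with hinge $\psi_1,\psi_2$ has a linear rate even when $\phi$ is smooth.

## 8 Conclusion

The excess risk bounds for CS losses with abstention follow from a reduction to a binary rejection problem and a first-order expansion in the rejector. The sign of the slope at zero determines calibration. Its magnitude controls the target excess, and the remainder of the expansion accounts for the square-root term in the bound.

## A Detailed Related Work

Confidence-based methods imitate the optimal rule of Chow (1970) by thresholding a score. Ramaswamy et al. (2018) prove linear excess risk bounds of this kind for the hinge CS loss. Their link function already uses the gap between the two largest scores, and the role of the probability $1/2$ goes back to Zhang (2004).

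The predictor-rejector formulation is due to Cortes et al. (2016a;b), who study binary labels. The binary additive loss and the calibrated value of $\alpha$ in (I) come from their work. Ni et al. (2019) characterize rejection calibration by the sign of the derivative in $r$ at zero, and our proof is a quantitative use of that criterion. Mao et al. (2024) obtain multi-class bounds for other multiplicative surrogates. The MCS and ACS losses, the rates in Theorem 6.1, the conditions in Theorem 7.1(1) and the substance of Proposition 5.1 are due to Anonymous (2026).

Among general techniques, using convexity to move a score of the wrong sign to zero is classical (Bartlett et al., 2006). Mohri et al. (2024) apply it to an exponential rejector loss with a fixed predictor, and then work with the exact minimum over the rejector. Bounding suboptimality from below by the gain of one step is the usual descent argument of smooth optimization. What we add is Proposition 5.2 and the observation that concavity in $q$ bounds the slope from below. Together they let these tools handle a jointly learned multi-class predictor.

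Frongillo & Waggoner (2021) show that every consistent polyhedral surrogate has a linear bound. Their theorem applies to (III) once consistency has been proved. It does not by itself give independence of $K$, and it does not cover (I) or (II).

## B Useful Propositions

### B.1 Proof of Proposition 5.1

*Proof.* For $\Delta\geqslant0$ we have $\Phi(\Delta,r)\leqslant\Phi(-\Delta,r)$, so $F_q(\Delta,r)$ and $h_q(r)$ are non-increasing in $q$. Let $\Delta\geqslant0$ be the margin of $\tilde y$. Every other label has margin at most $-\Delta$, and hence

$$W(r,\boldsymbol g;\boldsymbol\eta)\geqslant F_{\eta_{\tilde y}}(\Delta,r)\geqslant h_{\eta_{\tilde y}}(r)\geqslant h_{\eta^*}(r).$$

Conversely, for any $\Delta\geqslant0$, the vector with score $\Delta$ on a most probable label and zero elsewhere has risk $F_{\eta^*}(\Delta,r)$. Thus $\inf_{\boldsymbol g'}W(r,\boldsymbol g';\boldsymbol\eta)=h_{\eta^*}(r)$.

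For $q\leqslant1/2$ and $\Delta\geqslant0$, monotonicity in $q$ and convexity in $\Delta$ give $F_q(\Delta,r)\geqslant F_{1/2}(\Delta,r)\geqslant\Phi(0,r)$, with equality at $\Delta=0$. So $h_q=\Phi(0,\cdot)=h_{1/2}$. □

### B.2 Proof of Proposition 5.2

*Proof.* By Proposition 5.1, $S\geqslant h_{\eta_{\tilde y}}(r)-\inf_sh_{\eta^*}(s)$ and $h_{\eta_{\tilde y}}\geqslant h_{\eta^*}$. The third claimed inequality therefore holds both for $q=\eta_{\tilde y}$ and for $q=\eta^*$.

If $r>0$ and $\eta_{\tilde y}\leqslant1/2$, take $q=1/2$. Then $h_q=h_{\eta_{\tilde y}}$, and the first two inequalities follow from $\theta>1/2$ and $T\leqslant1$.

Otherwise take $q=\eta^*$ and use Equation (1) with $T>0$. If $r\leqslant0$, then $T=q-\theta$. If $r>0$, then $\eta_{\tilde y}>1/2$ forces $\eta_{\tilde y}=q$, so $T=\theta-q$. Either way, $q>1/2$, $(\theta-q)r\geqslant0$ and $|\theta-q|=T$. □

## C A Useful Lemma for General Losses

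The following lemma is used only for Theorem 7.1. For a convex function $f$ differentiable at zero, write $D_f(r)=f(r)-f(0)-f'(0)r\geqslant0$.

**Lemma C.1.** *For each family in Equation (3), $m_q$ is concave and strictly decreasing in $q\in[1/2,1]$. For all such $q$ and all $r$,*

$$0\leqslant h_q(r)-h_q(0)-m_qr\leqslant E(r),$$

*where $E(r)$ is, respectively, $\phi(0)D_{\psi_1}(r)+D_{\psi_2}(r)$, $\ (-1-r)_++D_\psi(r)$, and $r^2/8+D_\psi(r)$. In particular, $h_q'(0)=m_q$.*

*Proof.* For the MCS loss, $h_q=H_q\psi_1+\psi_2$ with $0\leqslant H_q\leqslant\phi(0)$, which gives the inequalities. As an infimum of affine functions, $H_q$ is concave. Convexity of $\phi$ gives $H_{1/2}=\phi(0)$. For $q>1/2$ we have $H_q<\phi(0)$, because the function being minimized has derivative $(2q-1)\phi'(0)<0$ at $\Delta=0$. A concave function whose unique maximum is at the left endpoint is strictly decreasing. Since $\psi_1'(0)>0$, both properties pass to $m_q$.

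For the two ACS losses, the claims about $m_q$ are immediate. For hinge $\phi$, the inequalities follow from $h_q(r)=2(1-q)(1+r)_++\psi(r)$, which is computed for arbitrary $\psi$ in Equation (4) below.

For logistic $\phi$ and $q=1$, we have $h_q=\psi$ and the claim is clear. For $q<1$, put $\Delta_q=\log\frac q{1-q}\geqslant0$, so that $\phi'(\Delta_q)=-(1-q)$ and $\phi'(-\Delta_q)=-q$. The jointly convex function

$$(\Delta,r)\mapsto q\phi(\Delta-r)+(1-q)\phi(-\Delta-r)$$

then has gradient $(0,2q(1-q))$ at $(\Delta_q,0)$. Its tangent plane gives $h_q(0)=F_q(\Delta_q,0)$ and the lower bound. The upper bound follows from $h_q(r)\leqslant F_q(\Delta_q,r)$ and $\phi''\leqslant1/4$. □

## D Proofs of Theorems

### D.1 Proof of Theorem 6.1

*Proof.* **(i) Expansion at zero.** Let $q\in[1/2,1]$. For (I), the AM–GM inequality gives

$$h_q(r)=H_qe^r+ce^{-\alpha r},\qquad H_q=2\sqrt{q(1-q)}.$$

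The infimum is reached at $e^{2\Delta}=q/(1-q)$, or as $\Delta\to\infty$ if $q=1$. For (II) and (III), the inequalities $q\geqslant1-q$ and $a_++b_+\geqslant(a+b)_+$ give

$$q(1+r-\Delta)_++(1-q)(1+r+\Delta)_+\geqslant2(1-q)(1+r)_+,$$

with equality at $\Delta=(1+r)_+$. Hence

$$h_q(r)=H_q(1+r)_++\psi(r),\qquad H_q=2(1-q).\tag{4}$$

For all three losses, $H_q$ is concave, $0\leqslant H_q\leqslant H_{1/2}=1$ and $H_\theta=\alpha c<1$. So $m_q=H_q-\alpha c$ satisfies

$$q\mapsto m_q\text{ is concave},\qquad m_\theta=0,\qquad\kappa:=m_{1/2}>0.\tag{5}$$

Both $e^x$ and $(1+x)_+$ are at least $1+x$. For $|x|\leqslant1$, the first exceeds $1+x$ by at most $x^2$ and the second equals it. With $\delta=1/\alpha\leqslant1/2$, this yields

$$\begin{aligned}h_q(r)&\geqslant h_q(0)+m_qr&&\text{for all }r,\\ h_q(s)&\leqslant h_q(0)+m_qs+Ms^2&&\text{for }|s|\leqslant\delta.\end{aligned}\tag{6}$$

Here we used $H_q+c\alpha^2\leqslant5$ for (I) and $c\alpha^2\leqslant2$ for (II). For (III) there is no remainder.

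**(ii) One step downhill.** Suppose $T>0$ and take $q$ from Proposition 5.2, so that $q\neq\theta$. Chord slopes of a concave function are non-increasing, so Equation (5) gives

$$\frac{m_q}{\theta-q}\geqslant\frac{\kappa}{\theta-1/2}>0.$$

The first two inequalities of Proposition 5.2 now give $m_qr\geqslant0$ and $|m_q|\geqslant\kappa T$. Fix $0<\sigma\leqslant\delta$ and let $s=-\sigma\operatorname{sign}(m_q)$. By the third inequality and Equation (6),

$$S\geqslant h_q(r)-h_q(s)\geqslant m_qr+|m_q|\sigma-M\sigma^2\geqslant\kappa\sigma T-M\sigma^2.$$

The resulting bound also holds when $T=0$, since $S\geqslant0$.

**(iii) Expectation.** Let $t=\mathbb E[S]$, which we may assume finite. Then $\kappa\,\mathbb E[T]\leqslant t/\sigma+M\sigma$ for every $\sigma\in(0,\delta]$. Choose $1/\sigma=1/\delta+\sqrt{M/t}$ if $t>0$, and let $\sigma\to0$ if $t=0$. This gives

$$\mathbb E[T]\leqslant\frac{t/\delta+2\sqrt{Mt}}{\kappa}.\tag{7}$$

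Since $\delta=1/\alpha$ and $\kappa=1-\alpha c$, Equation (2) completes the proof. □

### D.2 Proof of Theorem 7.1

*Proof.* **Part 1.** Let $(r^\dagger,\boldsymbol g^\dagger)$ minimize $W$, and put $q=\max\{\eta^*,1/2\}$. By Proposition 5.1, $r^\dagger$ minimizes $h_q$. If $m_q\neq0$, Lemma C.1 gives $r^\dagger\neq0$ and $m_qr^\dagger\leqslant h_q(r^\dagger)-h_q(0)\leqslant0$. Therefore

$$\operatorname{sign}(r^\dagger)=-\operatorname{sign}(m_q).\tag{8}$$

If $m_\theta=0$, then calibration follows because $m_q$ is strictly decreasing.

Conversely, suppose $m_\theta\neq0$. A concave function is continuous at interior points, so $m_q$ has a constant nonzero sign near $\theta$. Consider $\boldsymbol\eta=(q,1-q,0,\dots,0)$ with $q$ close to $\theta$. By Equation (8), minimizers have the same sign of $r^\dagger$ on both sides of $\theta$. This contradicts calibration, provided that minimizers exist.

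For existence, it suffices by Appendix B.1 that $F_q$ attains its minimum over $\Delta\geqslant0$ and $r\in\mathbb R$ when $1/2<q<1$. A non-constant monotone convex function on $\mathbb R$ tends to infinity in the direction in which it increases. Hence $F_q(\Delta,r)\geqslant(1-q)\Phi(0,r)\to\infty$ as $|r|\to\infty$, and $r$ can be restricted to a compact interval. For the ACS losses, $F_q\to\infty$ as $\Delta\to\infty$, uniformly on that interval. For the MCS loss, $\Delta$ can be fixed at a point attaining $H_q$, which exists because $\phi(-\Delta)\to\infty$. In both cases, continuity gives a minimizer.

**Part 2.** Lemma C.1 and $m_\theta=0$ give Equation (5). By Taylor's theorem, there are $\delta>0$ and $M\geqslant0$, depending only on $\Phi$, such that $E(s)\leqslant Ms^2$ for $|s|\leqslant\delta$. In the first two families, the affine assumption allows $M=0$. Lemma C.1 then gives Equation (6). Steps (ii) and (iii) of Appendix D.1 use only Proposition 5.2 and Equations (5) and (6), so Equation (7) holds and gives the stated rates. □
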